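# From One Bin to Many: Submodular Multiple Knapsack with Constraints on Each Bin via Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding a configuration linear program bin by bin loses a factor of $1-e^{-1}$. For many identical knapsacks, grouping items by weight avoids this loss, since almost all of an independent sample from a fractional solution can be packed. We determine when this happens for *arbitrary* downward closed families of configurations. It happens if and only if a *single* bin can recover almost all of its fractional profit from a sample that is denser by a constant factor. If this condition holds, the single-bin problem has a polynomial-time approximation scheme (PTAS), and every bin type has sufficiently many copies, then one algorithm rounds with loss $1-\varepsilon$ for every non-negative submodular objective.

We verify the condition for bins that have a capacity together with a matroid, matroid intersection or matching constraint. For one matroid we also remove the assumption of many copies. Thus Multiple Knapsack with arbitrary capacities, in which the content of each bin must be independent in a given matroid, has a randomized PTAS. This improves the ratio $1-e^{-1}-\varepsilon$. Its monotone submodular version has a nearly optimal $(1-e^{-1}-\varepsilon)$-approximation.

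## 1 Introduction

In the Multiple Knapsack problem we assign weighted items to bins of bounded capacities so as to maximize the value of the assigned items. In applications, capacity is seldom the only restriction on a bin. Replicas of a service must run on different servers, coded packets stored together should be linearly independent, and links that share a time slot and its power budget must form a matching.

The standard relaxation for such problems is the configuration linear program, which selects a distribution over feasible contents for each bin. Sampling the bins independently retains a $1-e^{-1}$ fraction of the profit [FGMS11]. When capacity is the only restriction, the *fractional grouping* technique of Fairstein, Kulik and Shachnai [FKS20] does much better. They sample the *items* according to a fractional solution, and show that a large block of identical bins can hold essentially the whole sample. This property is what lets them handle submodular objectives and several constraints at once.

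Grouping relies on replacing an item by any lighter item, which a matroid or matching constraint on the bin does not permit. In this paper we ask which bins have the sampling property. We give an exact answer in terms of a single bin, and an algorithm that needs no structural knowledge of the configurations.

### 1.1 Problem Definition

A *bin type* over a set $I$ of items is a nonempty downward closed family $\mathcal C\subseteq 2^I$, whose members are *configurations*. A *locally constrained knapsack* is a type
$$\mathcal C=\{C\in\mathcal L \mid w(C)\le W\},$$
where $w\ge0$ and $\mathcal L$ is one of the following:

- the independent sets of a matroid;
- the common independent sets of two matroids;
- the matchings of a loopless multigraph with edge set $I$.

Matroids are given by independence oracles.

A *packing constraint* is a list of bins, divided into *blocks* of bins of the same type. Types of different blocks may be unrelated. A set is *feasible* if it is a union of one configuration for each bin. An instance consists of $d$ packing constraints and a value oracle for a submodular $f:2^I\to\mathbb R_{\ge0}$. We seek a set of maximum value that is feasible for all $d$ constraints, with its assignments. The instance is *modular* if $f(S)=p(S)=\sum_{i\in S}p_i$ for a profit vector $p\ge0$.

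We write $f(i\mid S)=f(S\cup\{i\})-f(S)$. The notation $R\sim x$ means that $R$ contains each item $i$ independently with probability $x_i$, and $F(x)=\mathbb E_{R\sim x}f(R)$. Let $P(\mathcal C)$ be the convex hull of the vectors $1_C$, $C\in\mathcal C$. The *block polytope* of $m$ bins is
$$P_m(\mathcal C)=[0,1]^I\cap m\,P(\mathcal C).$$
A *fractional solution* is a vector $x\in[0,1]^I$ given with, for each constraint, a decomposition $x=\sum_j y^j$ in which $y^j$ lies in the polytope of block $j$.

For a fixed type, $\mathrm{OPT}_p(S,m)$ is the largest profit of a subset of $S$ that fits in $m$ bins. Its relaxation is $\mathrm{LP}_p(S,m)=\max\{p\cdot y\mid y\in P_m(\mathcal C),\ y\le1_S\}$.

**Definition.** A type $\mathcal C$ is *$(K,\varepsilon)$-oversampling* if, for all $p\ge0$ and all $x\in P(\mathcal C)$ with $Kx\le 1$,
$$\mathbb E_{R\sim Kx}\,\mathrm{OPT}_p(R,1)\ge(1-\varepsilon)\,p\cdot x .$$
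A class of types has the *oversampling property* if for every $\varepsilon>0$ there is $K\ge2$ such that all its types are $(K,\varepsilon)$-oversampling.

### 1.2 Our Results

The definition lets one bin waste all but a $1/K$ fraction of its sample. Our main theorem says that many bins then waste almost nothing.

**Theorem 1.1.** *Let $\mathcal C$ be any bin type, $0\le\varepsilon\le1$ and $2\le K\le m$.*

1. *If $\mathcal C$ is $(K,\varepsilon)$-oversampling, then for all $y\in P_m(\mathcal C)$ and $p\ge0$,*
$$\mathbb E_{R\sim y}\,\mathrm{OPT}_p(R,m)\ge\Big(1-\varepsilon-O\Big(\frac{\log K}{\log m}\Big)\Big)\,p\cdot y,$$
*where the implied constant is absolute.*
2. *Conversely, if the left side is at least $(1-\varepsilon)p\cdot y$ for all such $y$ and $p$, then $\mathcal C$ is $(m,\varepsilon)$-oversampling.*

The error does not depend on the number of items or on the size of the configurations. The next theorem is the algorithmic counterpart.

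**Theorem 1.2.** *Fix $d$, $\varepsilon>0$, and a class with the oversampling property for which finding a most profitable configuration admits a PTAS. There is $m_0$ such that the following hold for instances whose types are in the class and whose blocks all have at least $m_0$ bins.*

1. *Given a fractional solution $x$, a feasible set $S$ with $\mathbb E f(S)\ge(1-\varepsilon)F(x)$ can be found in randomized polynomial time. The function $f$ need not be monotone.*
2. *There is a randomized polynomial-time $(1-\varepsilon)$-approximation for modular $f$, and a $(1-e^{-1}-\varepsilon)$-approximation for monotone $f$.*

**Theorem 1.3.** *The class of locally constrained knapsacks has the oversampling property.*

This class has a single-bin PTAS [BBGS11], so Theorem 1.2 applies to it. For one matroid we need no assumption on the number of bins.

**Theorem 1.4.** *Consider Multiple Knapsack with arbitrary capacities, where the content of every bin must be independent in a given matroid. For every fixed $\varepsilon>0$ there is a randomized polynomial-time $(1-\varepsilon)$-approximation for modular $f$, and a $(1-e^{-1}-\varepsilon)$-approximation for monotone $f$. The same holds if each bin has its own weights and matroid, provided that the bins are listed so that $\mathcal C_1\supseteq\dots\supseteq\mathcal C_m$.*

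| Constraint on each bin | Assumptions | Modular | Monotone submodular |
|---|---|---|---|
| Capacity and a common matroid | $d=1$, arbitrary capacities | PTAS | $1-e^{-1}-\varepsilon$ |
| Capacity and two matroids or a matching | fixed $d$, blocks of size $\ge m_0$ | $1-\varepsilon$ | $1-e^{-1}-\varepsilon$ |
| Any oversampling class with a single-bin PTAS | fixed $d$, blocks of size $\ge m_0$ | $1-\varepsilon$ | $1-e^{-1}-\varepsilon$ |

For the modular problems with $d=1$, the best earlier ratio we know is $1-e^{-1}-\varepsilon$ [FGMS11, BBGS11]. The monotone ratio is optimal up to $\varepsilon$, already for a cardinality constraint [NW78].

Unless P = NP, two of the restrictions are necessary. For matchings, the problem with two bins is APX-hard [FOW02]. With three matroids the problem is APX-hard for every number $m$ of bins: take $m$ copies of each triple of a 3-dimensional matching instance [Kan91].

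Our $m_0$ is at least exponential in $1/\varepsilon$. We do not treat the additional constraint on the *union* of the bins that [FKS20] allows.

### 1.3 Related Work

Multiple Knapsack has a PTAS [CK05], and its monotone submodular version has a $(1-e^{-1}-\varepsilon)$-approximation [FKNRS20, SZZ20]. The work closest to ours is [FKS20], from which we take the block polytope and the plan of sampling items before packing them. Section 6 uses a form of the leveling technique of [FKNRS20].

Some constraints on individual bins have been handled before. Doron-Arad, Kulik and Shachnai gave approximation schemes for bin packing with a partition matroid [DKS22] and for multiple knapsack with identical bins and a cardinality bound [DKS24]. The latter uses iterative randomized rounding [KMS23], as does our Algorithm 1. The behavior of packings on random subsets is also central to the subset-oblivious method of [BCS09].

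Without capacities, the questions become coloring problems. Kahn [Kah96] proved that the chromatic index of a multigraph is asymptotic to its fractional version. Arndt et al. [AMP+26] obtained nearly optimal colorings of the intersection of two matroids when the chromatic number is large.

Theorem 1.1 is a statement about correlation gaps, or equivalently contention resolution [CVZ14]. Its consequence for one matroid and no capacities is known, with a better rate [AGP+25].

### 1.4 Technical Overview

A configuration chosen inside a $K$-fold oversample is *spread*, in a sense similar to that used for expectation thresholds [FKNP21]. We expose it item by item. An entropy calculation shows that the conditional probability of the next item rarely exceeds $x_i$ by a large factor. Hence, for many independent copies, the sums of these conditional probabilities obey a law of large numbers, and the union of the copies is close to an independent sample of items. Read backwards, this says that an independent sample is close to a union of few configurations. Sequential couplings of this kind go back to [Ser75, Mar86].

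We cannot compute the conditional probabilities, so the algorithm fills the bins in phases and re-solves the linear program. By itself this fails. Let the configurations be the forests of the complete graph on $2m$ vertices. At every stage the program has an optimal solution made of stars, and $m$ stars miss about a quarter of the edges, although $m$ forests can cover them all. We therefore draw each configuration from a second program, solved on a sparse random sample. This forces it to be spread.

Submodular objectives usually require a *monotone* contention resolution scheme [CVZ14], which we do not have. We show instead that marginal values in a random order, averaged over the item's own position, have bounded second moments. Any nearly lossless scheme then suffices.

Oversampling is much easier to verify than a packing statement, because we may condition on any event of constant probability. For locally constrained knapsacks, we condition until each valuable item lies in general position within a flat. After that it can be replaced by a random lighter item.

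**Organization.** Section 2 proves Theorem 1.1. Sections 3 and 4 prove Theorem 1.2. Sections 5 and 6 prove Theorems 1.3 and 1.4.

## 2 Oversampling

Fix a type $\mathcal C$ and $p\ge0$. Number the items $1,\dots,n$ so that $p_1\ge\dots\ge p_n$, and write $[j]=\{1,\dots,j\}$. Summation by parts gives
$$\sum_{i\le j}a_i\le\sum_{i\le j}b_i\ \text{ for all } j\quad\Longrightarrow\quad p\cdot a\le p\cdot b. \tag{1}$$

**Lemma 2.1.** *Let $\mathcal C$ be $(K,\varepsilon)$-oversampling, $x\in P(\mathcal C)$ and $Kx\le1$. There are random sets $C\subseteq R$ such that $R\sim Kx$, $C\in\mathcal C$ and $\mathbb E1_C=(1-\varepsilon)x$.*

*Proof.* The vectors $\mathbb E1_C$ attainable by randomly choosing a configuration inside $R$ form a downward closed polytope. For $a\ge0$, the maximum of $a\cdot z$ over this polytope is $\mathbb E\,\mathrm{OPT}_a(R,1)\ge(1-\varepsilon)a\cdot x$. So no hyperplane separates $(1-\varepsilon)x$ from it. ∎

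A random set $C$ is *$(K,x)$-spread* if $\mathbb E1_C\le x$ and $\Pr(J\subseteq C)\le\prod_{i\in J}Kx_i$ for all $J\subseteq I$. Every random subset of $R\sim Kx$ with marginals at most $x$ is $(K,x)$-spread.

**Lemma 2.2.** *Let $C$ be $(K,x)$-spread, $K\ge1$, and let $q_i=\Pr(i\in C\mid C\cap[i-1])$. For every $\Lambda>1$,*
$$\sum_i p_i\,\mathbb E\big[q_i\,1\{q_i>\Lambda x_i\}\big]\le\frac{\ln K+2}{\ln\Lambda}\;p\cdot x .$$

*Proof.* Ignore items with $x_i=0$, and fix $j$. For each possible value $S$ of $C\cap[j]$, with the $q_i$ evaluated along $S$,
$$\prod_{i\in S}q_i\prod_{i\in[j]\setminus S}(1-q_i)=\Pr(C\cap[j]=S)\le\prod_{i\in S}Kx_i .$$
Taking logarithms and then expectations,
$$\sum_{i\le j}\mathbb E\big[q_i\ln q_i+(1-q_i)\ln(1-q_i)\big]\le\sum_{i\le j}\mathbb E[q_i]\ln(Kx_i).$$
Since $(1-q)\ln(1-q)\ge-q$ and $\mathbb Eq_i\le x_i$, we get
$$\sum_{i\le j}\mathbb E[q_i\ln(q_i/x_i)]\le(\ln K+1)\sum_{i\le j}x_i.$$
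The quantity $q_i\ln(q_i/x_i)+x_i$ is non-negative, and it exceeds $q_i\ln\Lambda$ when $q_i>\Lambda x_i$. Therefore
$$\ln\Lambda\sum_{i\le j}\mathbb E[q_i1\{q_i>\Lambda x_i\}]\le(\ln K+2)\sum_{i\le j}x_i.$$
The lemma follows from (1). ∎

Let $\Delta(K,t)=(8\ln K+18)/\ln t$.

**Lemma 2.3 (Superposition).** *Let $C_1,\dots,C_t$, $t\ge2$, be independent copies of a $(K,x)$-spread set with marginals $x'$, where $tx\le1$. Their union $U$ can be coupled with a set $Q\sim tx'$ so that*
$$\mathbb E\,p(U\triangle Q)\le\big(t\|x\|_\infty+\Delta(K,t)\big)\;t\,p\cdot x .$$

*Proof.* Generate all the sets item by item. Let $q_{b,i}=\Pr(i\in C_b\mid C_b\cap[i-1])$. Given the past, $i$ belongs to $U$ with probability $\pi_i=1-\prod_b(1-q_{b,i})$.

Draw a fresh uniform $\zeta_i\in[0,1]$. Put $i$ in $U$ if $\zeta_i\le\pi_i$, and in $Q$ if $\zeta_i\le tx'_i$. Then decide which sets $C_b$ contain $i$, using the correct conditional law. The sets $C_b$ have their required joint law, and $Q\sim tx'$. Moreover, $\Pr(i\in U\triangle Q)=\mathbb E|\pi_i-tx_i'|$.

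Let $s_i=\sum_bq_{b,i}$. Since $s_i\ge\pi_i$,
$$\mathbb E|s_i-\pi_i|=tx_i'-1+(1-x_i')^t\le(tx_i)^2 .$$
The terms of $s_i$ are independent and identically distributed, with mean $x_i'$. Split each term according to whether it exceeds $\Lambda x_i$. Bounding the lower parts by their variance and the upper parts by their mean gives
$$\mathbb E|s_i-tx_i'|\le\sqrt t\,\Lambda x_i+2t\,\mathbb E[q_{1,i}1\{q_{1,i}>\Lambda x_i\}].$$
Multiply by $p_i$, sum, and apply Lemma 2.2 with $\Lambda=t^{1/4}$. The bound follows since $t^{-1/4}\le2/\ln t$. ∎

*Proof of Theorem 1.1.* Part 2 follows by taking $y=mx$ and keeping the best of the $m$ bins.

For Part 1 we may assume that $m\ge4$. Let $x=y/m$ and $t=\lfloor\sqrt m\rfloor$. Then $Kx\le1$ and $t\|x\|_\infty\le1/t$. Lemma 2.1 gives a $(K,x)$-spread configuration with marginals $x'=(1-\varepsilon)x$.

Since $t^2x'\le y$, independent labels on the items of $R\sim y$ produce $t$ disjoint subsets of $R$, each distributed as $Q\sim tx'$. In the coupling of Lemma 2.3, the set $Q\cap U$ fits in $t$ bins. Hence
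$$\mathbb E\,\mathrm{OPT}_p(Q,t)\ge\big(1-\varepsilon-1/t-\Delta(K,t)\big)\,t\,p\cdot x .$$
Sum over the $t$ subsets and use $m\ge t^2\ge m-2\sqrt m$. ∎

We use the theorem in the following form. For a class with the oversampling property and any $\sigma>0$, there is an integer $K(\sigma)$ such that
$$\mathbb E_{R\sim y}\,\mathrm{OPT}_p(R,m)\ge(1-\sigma)\,p\cdot y\qquad\text{for all } m\ge K(\sigma),\ y\in P_m(\mathcal C),\ p\ge0. \tag{2}$$

## 3 Uniform Bins

In Sections 3 and 4 all types belong to a class as in Theorem 1.2. We need the following standard fact (see [FGMS11]).

**Lemma 3.1.** *Let $P_j\subseteq[0,1]^I$ be downward closed polytopes, each with a PTAS for non-negative linear objectives. Let $m_j$ be positive integers, and divide the indices $j$ into $d$ groups. For fixed $\sigma>0$, the program*
$$\max\Big\{p\cdot x\ \Big|\ x\le1_S,\quad x=\sum_{j\in\text{group }r}y^j\ \ (1\le r\le d),\quad y^j\in m_jP_j\Big\}$$
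*can be solved within a factor of $1-\sigma$ in polynomial time. If $P_j=P(\mathcal C_j)$, we can also sample a configuration with marginals $y^j/m_j$.*

Indeed, by downward closure the equalities may be relaxed to inequalities. The dual then has polynomially many variables. Its only large family of constraints is $\beta_j\ge\pi^r\cdot v$ for $v\in P_j$, where $\beta_j$ has cost $m_j$. The PTAS separates these constraints up to a scaling of $\beta$, and the ellipsoid method yields polynomially many columns that support an approximate solution. Dropping items at random makes the marginals exact.

> **Algorithm 1: Packing a block**
>
> *Input:* a set $S$, profits $p$, and $m$ bins of type $\mathcal C$.
> *Parameters:* an integer $L\ge2$, $\sigma=L^{-2}$, $K=K(\sigma)$ and $t=\lfloor m/L\rfloor$.
>
> For $j=L,L-1,\dots,1$:
>
> 1. Find a $(1-\sigma)$-approximate solution $y$ of $\mathrm{LP}_p(S,jt)$. Let $x=y/(jt)$.
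> 2. For each of $t$ new bins, independently: sample $R\sim Kx$, find a $(1-\sigma)$-approximate solution $y'$ of $\mathrm{LP}_p(R,K)$, and give the bin a random configuration with marginals $y'/K$.
> 3. Remove the union $U$ of these $t$ configurations from $S$.

**Lemma 3.2.** *For every $\varepsilon>0$ there are $L$ and $m_0$ such that, for all $m\ge m_0$, $S$ and $p$, Algorithm 1 packs expected profit at least $(1-\varepsilon)\mathrm{LP}_p(S,m)$.*

*Proof.* Take $m$ large enough that $t\ge K$ and $\Delta(K,t)\le\sigma$. Let $c_j\in[0,1]$ be the largest number such that phases $j,\dots,1$, started from any set $S$, pack expected profit at least $c_j\mathrm{LP}_p(S,jt)$. Put $c_0=1$.

Consider phase $j$. A configuration drawn in Step 2 lies in $R\sim Kx$, and its marginals $x'$ are at most $\mathbb E1_R/K=x$. So it is $(K,x)$-spread. By (2), $p\cdot x'\ge(1-2\sigma)p\cdot x$.

Write $v=t\,p\cdot x=p\cdot y/j$. Lemma 2.3 couples $U$ with $Q\sim tx'$ so that $\mathbb Ep(U\triangle Q)\le(1/j+\sigma)v$. In particular,
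$$\mathbb E\,p(U)\ge(1-1/j-3\sigma)\,v .$$

Since $tx'+(j-1)tx\le y\le1_S$, we can also draw a set $Q'\sim(j-1)tx$ that is contained in $S\setminus Q$. Deleting $U$ from a packing of $Q'$ costs at most $p(U\setminus Q)$. By (2),
$$\mathbb E\,\mathrm{LP}_p\big(S\setminus U,(j-1)t\big)\ge\big((1-\sigma)(j-1)-1/j-\sigma\big)\,v .$$
Add $c_{j-1}$ times this inequality to the previous one, and use $jv\ge(1-\sigma)\mathrm{LP}_p(S,jt)$. This gives
$$jc_j\ge(j-1)c_{j-1}+1-2/j-5j\sigma .$$
Summing over $j$ yields $c_L\ge1-(7+2\ln L)/L$. Finally, $\mathrm{LP}_p(S,Lt)\ge(1-L/m)\mathrm{LP}_p(S,m)$. Choose $L$, and then $m_0$, large enough. ∎

## 4 Approximation Algorithm

Let $R\sim x$, and give each item an independent uniform *time* $\tau_i\in[0,1]$. Define
$$R_i(s)=\{k\in R\setminus\{i\}\mid\tau_k<s\},\qquad g_i=\max\{0,f(i\mid R_i(\tau_i))\},\qquad\bar g_i=\mathbb Eg_i .$$
The variable $g_i$ is independent of the event $i\in R$. Adding the items of $R$ in order of time shows that
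$$\bar g\cdot x=\mathbb E\,g(R)\ge F(x)-f(\emptyset). \tag{3}$$

**Lemma 4.1.** *Let $S\subseteq R$ be a random set such that $(R,S)$ is independent of the times. If $\mathbb E\,\bar g(R\setminus S)\le\sigma\,\bar g\cdot x$, then $\mathbb E\,g(R\setminus S)\le\sqrt{2\sigma}\;\bar g\cdot x$.*

*Proof.* Fix $i$ and $\theta\ge0$, and let $\phi(s)=\Pr(f(i\mid R_i(s))>\theta)$. If $s+s'\le1$, then $R_i(s+s')$ stochastically contains the union of independent copies of $R_i(s)$ and $R_i(s')$. By submodularity,
$$\phi(s+s')\le\phi(s)\phi(s').$$
The times $s\in[0,1]$ with $f(i\mid R_i(s))>\theta$ form an initial interval. Its length $T_\theta$ satisfies
$$\mathbb ET_\theta^2=2\int_0^1s\,\phi(s)\,ds=2\iint_{s+s'\le1}\phi(s+s')\,ds\,ds'\le2(\mathbb ET_\theta)^2 .$$
This is the familiar moment bound for "new better than used" lifetimes.

Let $G_i=\int_0^\infty T_\theta\,d\theta$, which is the average of $g_i$ over $\tau_i$. Minkowski's inequality gives $\mathbb EG_i^2\le2\bar g_i^2$. Since $\tau_i$ is independent of everything else, and $G_i$ is independent of the event $i\in R$,
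$$\mathbb E[g_i1\{i\in R\setminus S\}]=\mathbb E[G_i1\{i\in R\setminus S\}]\le\bar g_i\sqrt{2x_i\Pr(i\in R\setminus S)} .$$
Sum over $i$ and apply the Cauchy–Schwarz inequality again. ∎

> **Algorithm 2: Rounding a fractional solution $x$**
>
> 1. Sample $R\sim x$ and the times, and compute $g$.
> 2. For each constraint $r$, with $x=\sum_jy^j$, send each $i\in R$ independently to block $j$ with probability $y^j_i/x_i$. Run Algorithm 1 in each block with profits $g$. Let $S_r$ be the set of packed items.
> 3. Return $S=\{i\in\bigcap_rS_r\mid g_i>0\}$.

*Proof of Theorem 1.2.* Choose $\sigma$ with $d(\sigma+\sqrt{2\sigma})\le\varepsilon$. Let $m_0$ be large enough for (2) and Lemma 3.2 to hold with error $\sigma$.

Fix a constraint $r$. Block $j$ receives a set $R_j\sim y^j$. Let $S^*$ be the union of optimal packings of the sets $R_j$ for the profits $\bar g$. The pair $(R,S^*)$ is independent of the times, and (2) gives $\mathbb E\bar g(R\setminus S^*)\le\sigma\,\bar g\cdot x$. By Lemmas 3.2 and 4.1,
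$$\mathbb E\,g(S_r)\ge(1-\sigma)\,\mathbb E\,g(S^*)\ge(1-\sigma-\sqrt{2\sigma})\,\mathbb E\,g(R).$$
Summing the losses over the constraints gives $\mathbb Eg(S)\ge(1-\varepsilon)\mathbb Eg(R)$. By submodularity, $f(S)\ge f(\emptyset)+g(S)$. Part 1 now follows from (3).

The indicator vector of an optimal set is a fractional solution. For modular $f$, Lemma 3.1 finds a nearly optimal fractional solution. For monotone $f$, we run continuous greedy [CCPV11] with Lemma 3.1 as its linear optimizer. This gives $F(x)\ge(1-e^{-(1-\sigma)}-\sigma)\mathrm{OPT}$ with high probability. Rounding and rescaling $\varepsilon$ prove Part 2. ∎

## 5 Locally Constrained Knapsacks

We repeatedly use a simple observation. If $\sum_kz^k\le z\le1$, then $R\sim z$ can be coupled to contain independent samples $R_k\sim z^k$. We also use three known results.

**(A)** [CCPV07] If $f$ is monotone submodular and $C$ is a random set with marginals $x$, then $F(x)-f(\emptyset)\ge(1-e^{-1})(\mathbb Ef(C)-f(\emptyset))$.

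**(B)** [CVZ14, FSZ16] There is an absolute constant $c>0$ such that $\mathbb E_{R\sim z}\mathrm{OPT}_p(R,1)\ge c\,p\cdot z$ for every locally constrained knapsack $\mathcal C$, $z\in P(\mathcal C)$ and $p\ge0$. This comes from combining the contention resolution schemes for matroids, matchings and knapsacks.

**(C)** [CVZ11, Theorem 1.1] Let $\mathcal L$ be a matroid intersection or matching constraint, $z\in P(\mathcal L)$ and $0<\varepsilon\le\frac12$. We can sample in polynomial time $T\in\mathcal L$ with marginals $(1-\varepsilon)z$ such that, for all $a\in[0,1]^I$ and $\eta\in[0,1]$,
$$\Pr\big(a(T)\ge(1+\eta)\mu\big)\le e^{-\mu\varepsilon\eta^2/20}\quad\text{if }\mu\ge\mathbb Ea(T),$$
$$\Pr\big(a(T)\le(1-\eta)\mu\big)\le e^{-\mu\varepsilon\eta^2/20}\quad\text{if }\mu\le\mathbb Ea(T).$$

We first treat bins without capacities.

**Lemma 5.1.** *Matroids, intersections of two matroids, and matchings have the oversampling property.*

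*Proof.* Let $x\in P(\mathcal L)$ and $Kx\le1$.

*One matroid.* The weighted rank function $\rho(S)=\mathrm{OPT}_p(S,1)$ is monotone and submodular. By (A), adding a fresh sample with rates $x$ to a set $S$ raises $\rho$ in expectation by at least $(1-e^{-1})(p\cdot x-\rho(S))$. After $K$ samples the expected value is at least $(1-e^{-K})p\cdot x$.

*Two matroids.* By the first case, (2) applies to each matroid with $m=K$ and $y=Kx$, for large $K$. So $R\sim Kx$ has subsets $S_1,S_2$ such that $S_k$ is a union of $K$ independent sets of matroid $k$, and $\mathbb Ep(R\setminus S_k)\le\varepsilon Kp\cdot x$. The vector $1_{S_1\cap S_2}/K$ lies in both matroid polytopes. By Edmonds' matroid intersection theorem [Sch03], it lies in $P(\mathcal L)$. Hence $\mathbb E\,\mathrm{OPT}_p(R,1)\ge(1-2\varepsilon)p\cdot x$.

*Matchings.* Let $R\sim y=Kx$ and $h=\lceil1/\varepsilon\rceil$. Call $e\in R$ *bad* in either of the following cases:

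- an endpoint of $e$ has degree more than $(1+\varepsilon)K$ in $R$;
- $e$ lies in a tree $T\subseteq R$ whose vertex set $V$ has size at most $h$ and spans more than $(1+\varepsilon)K\lfloor|V|/2\rfloor$ edges of $R$.

Condition on $e\in R$. Every vertex has $y$-degree at most $K$. Growing trees from $e$ one edge at a time shows that $R$ contains, in expectation, at most $h(hK)^h$ trees through $e$ on at most $h$ vertices. The edges spanned by $V$ have $y$-mass at most $K\lfloor|V|/2\rfloor$. So, given $T\subseteq R$, Chernoff's bound shows that $V$ is overloaded with probability $e^{-\Omega(\varepsilon^2K)}$ for large $K$. The same bound holds for the endpoints of $e$. Thus $\Pr(e\text{ is bad}\mid e\in R)\le\varepsilon$ for large $K$.

Let $R'$ consist of the edges that are not bad, and let $z=1_{R'}/((1+\varepsilon)^2K)$. This vector satisfies the degree constraints. It satisfies the odd-set constraints for $|V|\le h$, by summing over the components that $R'$ induces on $V$. For odd $|V|>h$ they follow from the degree bound, since $|V|\le(1+\varepsilon)(|V|-1)$. By Edmonds' matching polytope theorem [Sch03], $z\in P(\mathcal L)$. Finally, $\mathbb E\,p\cdot z\ge(1-3\varepsilon)p\cdot x$. ∎

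From now on we regard one matroid as the intersection of two equal matroids.

**Lemma 5.2.** *For every $\varepsilon>0$ there is $K$ with the following property. Let $C$ be a random configuration of a locally constrained knapsack, with $p(C)\ge1$ always, $\mathbb E1_C\le x$ and $Kx\le1$. With probability at least $1-\varepsilon$, a sample $R\sim Kx$ contains a configuration of profit at least $1-\varepsilon$.*

*Proof.* Assume that $1/\varepsilon\ge10$ is an integer. It suffices to reach profit $1-O(\varepsilon)$. Here a *constant* is a positive number depending only on $\varepsilon$. Since we can repeat an experiment, it suffices to succeed with constant probability, using a constant number of independent samples whose rates are at most a constant times $x$. In particular, we may condition $C$ on any event of at least constant probability.

*Step 1: Fixing the profits.* Truncate profits at $1$, and replace $C$ by a minimal subset of profit at least $1$. Then $p(C)\le2$. Let $\delta_k=(\varepsilon^4/50)^k$. For some $0\le k<2/\varepsilon$, the items of $C$ with profits in $(\delta_{k+1},\delta_k]$ have total profit at most $\varepsilon$. Condition on the most likely value of the least such $k$, and put $\delta=\delta_k$ and $\delta'=\delta_{k+1}$.

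Call an item *large* if its profit exceeds $\delta$, and *small* if its profit is at most $\delta'$. Let $e_1,\dots,e_h$ be the large items of $C$, so $h\le2/\delta$. Let $v_j$ be $p(e_j)$ rounded down to a multiple of $\varepsilon\delta$. Condition on the most likely value of $(h,v_1,\dots,v_h)$.

Let $\omega$ be the total weight of the small items of $C$. Let $D$ consist of these items except the $\ell=50/\varepsilon^3$ heaviest. Every item of $D$ weighs at most $\omega/\ell$, and
$$p(D)\ge1-\sum_jv_j-4\varepsilon. \tag{4}$$

*Step 2: General position.* Skip this step and Step 4 if $h=0$. For two matroids, an *obstruction* is a flat of rank less than $h$ in either matroid. For matchings, it is the set of edges at a vertex. If $A\in\mathcal L$ and $|A|<h$, then the items $e$ with $e\in A$ or $A\cup\{e\}\notin\mathcal L$ form a union of at most $2h$ obstructions. We say that $A$ *blocks* these items.

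Let $\beta=1/(4h^2(h+2))$. While some index $j$ and obstruction $B$ satisfy $\beta\le\Pr(e_j\in B)<1$, condition on $e_j\in B$. For matroids, this strictly lowers the rank of the support of $e_j$ in one matroid, to a value below $h$. For matchings, it gives all edges in that support a new common vertex. So each $j$ is used at most $2h$ times, and the total conditioning has at least constant probability. At the end,
$$\Pr(e_j\in B)<\beta\quad\text{or}\quad\Pr(e_j\in B)=1\qquad\text{for all } j \text{ and } B. \tag{5}$$

*Step 3: Dividing the capacity.* Call a value $\theta$ of a random variable $X$ *low* if $\Pr(X\le\theta)<1/(h+2)$. A variable takes a low value with probability less than $1/(h+2)$. Hence there is an outcome in which none of $\omega,w(e_1),\dots,w(e_h)$ is low. Let $\theta_0,\dots,\theta_h$ be their values in this outcome, and let $e_1^*,\dots,e_h^*$ be its large items. Then $\sum_{j=0}^h\theta_j\le W$.

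Let $\nu_j$ be the law of $e_j$ given $w(e_j)\le\theta_j$, and let $s=\mathbb E[1_D\mid\omega\le\theta_0]$. These vectors are at most a constant times $x$.

*Step 4: Large items.* Draw $e_j'$ from $\nu_j$ independently, and replace $e_j^*$ by $e_j'$ for $j=1,\dots,h$ in turn. Suppose that the current $h$ items are distinct and form a member of $\mathcal L$. Then the other $h-1$ items do not block $e_j^*$, so none of their at most $2h$ obstructions contains the support of $e_j$. By (5), they block $e_j'$ with probability at most $2h(h+2)\beta$. Thus, with probability at least $\frac12$, the set $A=\{e_1',\dots,e_h'\}$ has $h$ elements and belongs to $\mathcal L$.

A sample $R_j\sim\nu_j/2$ equals $\{e\}$ with probability at least $\nu_j(e)/4$. So $h$ independent samples contain such a set $A$ with probability at least $4^{-h}/2$. This set has $w(A)\le\sum_{j\ge1}\theta_j$ and $p(A)\ge\sum_jv_j$.

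*Step 5: Small items.* We have $s\in P(\mathcal L)$, $w\cdot s\le\theta_0$ and $p\cdot s\le2$. Items in the support of $s$ have weight at most $\theta_0/\ell$ and profit at most $\delta'$.

By Lemmas 5.1 and 2.1, for a constant $K_1$ there is a random $D'\in\mathcal L$ with marginals $(1-\varepsilon)s$ inside a sample $R'\sim K_1s$. Since $D'\subseteq R'$, we have $\mathbb Ew(D')^2=O(K_1^2\theta_0^2)$ and $\mathbb Ep(D')^2=O(K_1^2)$. Let $z\in P(\mathcal L)$ be the average of a large constant number of independent copies of $1_{D'}$. By Chebyshev's inequality, with probability at least $\frac12$,
$$w\cdot z\le\theta_0\qquad\text{and}\qquad p\cdot z\ge p\cdot s-3\varepsilon .$$

Assume that this holds. If $p\cdot z<\varepsilon$, put $T=\emptyset$. Otherwise apply (C) to $z$, with $\eta=\varepsilon$ and the vectors $\ell w/\theta_0$ and $p/\delta'$ on the support of $z$. The first is unnecessary if $\theta_0=0$. Each of the events $w(T)>\theta_0$ and $p(T)<(1-\varepsilon)^2p\cdot z$ has probability at most $e^{-2}$. In both cases, therefore, the samples contain a set $T\in\mathcal L$ of small items with $w(T)\le\theta_0$ and $p(T)\ge p\cdot s-7\varepsilon$.

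*Step 6: Merging.* Deleting at most $2h$ items of $T$ makes $A\cup T$ a member of $\mathcal L$. For matroids this follows from the exchange axiom, and for matchings we delete the edges that meet $A$. The loss is at most $2h\delta'\le\varepsilon$. The resulting set has weight at most $W$ and, by (4), profit at least $1-12\varepsilon$. ∎

*Proof of Theorem 1.3.* Let $C$ be a random configuration with marginals $x$, and assume $p\cdot x>0$. Put $\alpha=c\varepsilon$, with $c$ from (B). Let $v$ be the largest number with $\Pr(p(C)\ge v)\ge\alpha$, and let $x^+=\mathbb E[1_C\,1\{p(C)>v\}]$. Since $\Pr(p(C)>v)<\alpha$, we have $x^+/\alpha\in P(\mathcal C)$.

If $p\cdot x^+\ge\varepsilon\,p\cdot x$, then by (B) a sample with rates $x^+/\alpha\le x/\alpha$ already yields expected profit at least $p\cdot x$.

Otherwise $v\ge(1-\varepsilon)p\cdot x$. Conditioned on $p(C)\ge v$, the marginals of $C$ are at most $x/\alpha$. Apply Lemma 5.2 to the profits $p/v$. A sample with rates $Kx/\alpha$ then yields expected profit at least $(1-\varepsilon)^3p\cdot x$.

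So $\mathcal C$ is $(K/\alpha,3\varepsilon)$-oversampling. ∎

## 6 Arbitrary Capacities

We reduce Theorem 1.4 to instances with a constant number of single bins and otherwise large blocks. The single bins need dependent rounding, so we first show that a large block tolerates a dependent removal of items.

**Lemma 6.1.** *Fix a class with the oversampling property, $0<\varepsilon<1$ and $\Gamma\ge1$. The following holds for all large enough $m$. Let $T$ be a random set with marginals $u\le1-\varepsilon$ such that*
$$\mathbb E\,e^{\lambda\,a\cdot(1_T-u)}\le e^{\Gamma\lambda^2\|a\|_1}\qquad\text{for all } a\in[-1,1]^I,\ 0\le\lambda\le1/\Gamma. \tag{6}$$
*Let $y\in P_m(\mathcal C)$ satisfy $y\le1-u$. Given $T$, let $R$ contain each $i\notin T$ independently with probability $y_i/(1-u_i)$. Then $\mathbb E\,\mathrm{OPT}_p(R,m)\ge(1-\varepsilon)p\cdot y$.*

*Proof.* Order the items by non-increasing profit. Split $R$ uniformly at random into $L\ge\max\{2,\Gamma^2\}$ parts, and put $\delta=1/L$. Let $Q$ be one part and $Q_j=Q\cap[j]$. Given $T$, items enter $Q$ independently, with probabilities $r_i=\delta y_i1\{i\notin T\}/(1-u_i)$. Hence $q_i=\Pr(i\in Q\mid Q_{i-1})$ satisfies
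$$|q_i-\delta y_i|\le\frac{\delta y_i}{\varepsilon}\,\big|\Pr(i\in T\mid Q_{i-1})-u_i\big| .$$
Fix $j$ and let $Y=\sum_{i\le j}y_i$. By Jensen's inequality,
$$\sum_{i\le j}\mathbb E|q_i-\delta y_i|\le\frac\delta\varepsilon\sum_{i\le j}y_i\,\mathbb E\big|\Pr(i\in T\mid Q_j)-u_i\big|=\frac\delta\varepsilon\,\mathbb EZ .$$
Here $Z=\sum_{i\le j}\pm y_i(1\{i\in T\}-u_i)$, with signs determined by $Q_j$.

We bound $\mathbb EZ$ through mutual information, as in [RZ16]. The Donsker–Varadhan inequality and (6) give
$$\lambda\,\mathbb EZ\le \mathrm I(T;Q_j)+\Gamma\lambda^2Y.$$
Compare the law of $Q_j$ given $T$ with independent sampling at rates $\delta y$, and bound relative entropy by $\chi^2$-divergence in each coordinate. This gives
$$\mathrm I(T;Q_j)\le\sum_{i\le j,\ y_i>0}\frac{\operatorname{Var}r_i}{\delta y_i(1-\delta y_i)}\le\frac{2\delta Y}{\varepsilon}.$$
With $\lambda=\sqrt\delta$ we obtain $\mathbb EZ\le\sqrt\delta\,(2/\varepsilon+\Gamma)Y$. For large enough $L$, (1) yields
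$$\sum_ip_i\,\mathbb E|q_i-\delta y_i|\le\tfrac\varepsilon3\,\delta\,p\cdot y.$$

An item-by-item coupling, as in Lemma 2.3, now gives $Q'\sim\delta y$ with $\mathbb Ep(Q\triangle Q')\le\frac\varepsilon3\delta\,p\cdot y$. By (2) applied to $Q'$, each part yields expected profit at least $(1-\frac{2\varepsilon}3)\delta\,p\cdot y$ in $\lceil m/L\rceil$ bins. This uses at most $m+L$ bins in total. Keeping the best $m$ proves the lemma when $m\ge3L/\varepsilon$. ∎

The set $T$ of (C) satisfies (6) with $\Gamma$ depending only on $\varepsilon$. To see this, let $a\in[0,1]^I$ and $\nu\ge\max\{1,\mathbb Ea(T)\}$. By (C), each tail of $a(T)$ at distance $s$ from its mean has probability at most $\exp(-\frac\varepsilon{40}\min\{s^2/\nu,s\})$. For $s>\mathbb Ea(T)$, use $\eta=1$ and $\mu=(\mathbb Ea(T)+s)/2$. The standard passage from tails to exponential moments [BLM13, Theorem 2.3] then gives
$$\operatorname{Var}a(T)=O_\varepsilon(\nu),\qquad\mathbb Ee^{\lambda(a(T)-\mathbb Ea(T))}\le e^{O_\varepsilon(\lambda^2\nu)} \tag{7}$$
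for $|\lambda|$ below a constant depending on $\varepsilon$. If $\|a\|_1\ge1$, then (6) follows by applying Cauchy–Schwarz to the positive and negative parts of $a$. If $\|a\|_1<1$, it follows from Hoeffding's lemma.

*Proof of Theorem 1.4.* We prove the version with nested types. Bin $b$ has matroid $M_b$, weights $w_b$ and capacity $W_b$. Assume that $N=1/\varepsilon\ge2$ is an integer. Choose $m_0$ for Theorem 1.2 and Lemmas 3.2 and 6.1, and let $h=Nm_0$. Then choose a small constant $\gamma>0$, and finally a large constant $\xi$.

*Leveling.* Keep the first $\min\{h,m\}$ bins as *single bins*. Divide the others into consecutive blocks, where the block that starts after position $j$ has $\lfloor j/N\rfloor\ge m_0$ bins. Discard an incomplete last block, and give every other block the type of its last bin.

Take an optimal assignment with disjoint bins. By submodularity, emptying the bins in some residue class modulo $N$ loses at most $\varepsilon\,\mathrm{OPT}$. Move the remaining contents forward to close the gaps. The content of bin $j$ moves to a position $j'\le j-\lfloor j/N\rfloor$. If $j'>h$, the block containing $j'$ ends before position $j'+\lfloor j/N\rfloor\le j$. So this block is complete, and the content fits. Thus leveling loses at most $\varepsilon\,\mathrm{OPT}$.

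*Enumeration.* Consider the items that an optimal leveled solution puts in single bins, ordered greedily by marginal value. Guess the set $A$ of the first $\xi$ of them (all, if there are fewer), with their assignment $(A_b)$. Each of the others has $f(i\mid A)\le\mathrm{OPT}/\xi$.

Let $W_b'=W_b-w_b(A_b)$. Let $\Pi_b$ consist of the vectors $x^b$ in the polytope of the contracted matroid $M_b/A_b$ such that
$$w_b\cdot x^b\le W_b',\qquad x^b_i=0\ \text{ if } i\in A \text{ or } w_b(i)>\gamma W_b' .$$
Linear optimization over $\Pi_b$ takes polynomial time. The last restriction excludes at most $h/\gamma$ further items of the solution. This costs at most $h\,\mathrm{OPT}/(\gamma\xi)\le\varepsilon\,\mathrm{OPT}$.

*Modular objectives.* Use Lemma 3.1 to approximately maximize the profit of $\sum_bx^b+\sum_jy^j\le1_{I\setminus A}$, where $x^b\in\Pi_b$ and $y^j$ lies in the polytope of block $j$. Together with $A$, the solution has profit at least $(1-O(\varepsilon))\mathrm{OPT}$.

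On the pairs $(i,b)$, the vector $(x^b)_b$ lies in the intersection of two matroid polytopes. One matroid is the direct sum of the $M_b/A_b$. The other allows at most one pair for each item. Apply (C) to obtain disjoint sets $T_b$.

Their union $T$ has marginals $u=(1-\varepsilon)\sum_bx^b$. Each linear function of $T$ is a linear function of the chosen pairs with the same coefficients, so (7) applies and $T$ satisfies (6). Send each $i\notin T$ independently to block $j$ with probability $y^j_i/(1-u_i)$. These probabilities sum to at most $1$. Run Algorithm 1 in every block. By Lemmas 6.1 and 3.2, the total expected profit is at least $(1-O(\varepsilon))\mathrm{OPT}$.

*Monotone objectives.* Give every single bin and every block a private copy of $I$. For a set $X$ of copies, let $\tilde f(X)$ be the value under $f$ of $A$ together with the items that have a copy in $X$. This function is monotone and submodular.

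Run continuous greedy over the product of the polytopes $\Pi_b$ and the block polytopes, and scale the result by $1-\varepsilon$. Its multilinear value is at least $(1-e^{-1}-O(\varepsilon))\mathrm{OPT}$. Round the coordinates of each single bin to a set $T_b$ by swap rounding in $M_b/A_b$. Swap rounding preserves the marginals, makes the coordinates negatively correlated, and does not decrease the multilinear value in expectation [CVZ10]. Then round the blocks by Theorem 1.2, applied to $X\mapsto\tilde f(X\cup\bigcup_bT_b)$. The expected value remains at least $(1-e^{-1}-O(\varepsilon))\mathrm{OPT}$.

*Overflow.* In both cases $A_b\cup T_b$ is independent in $M_b$. If it exceeds the capacity, discard $T_b$. This cannot happen when $W_b'=0$, so let $X_b=w_b(T_b)/W_b'$. We have $\mathbb EX_b\le1-\varepsilon$. Also $\operatorname{Var}X_b=O_\varepsilon(\gamma)$, by (7) or by negative correlation.

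If $X_b>1$, Next-Fit splits $T_b$ into at most $3X_b$ configurations of bin $b$, so $f(T_b)\le3X_b\,\mathrm{OPT}$. In that case we also have $X_b\le(X_b-\mathbb EX_b)^2/\varepsilon^2$. The expected loss is therefore at most
$$3\,\mathrm{OPT}\sum_b\frac{\operatorname{Var}X_b}{\varepsilon^2}=O_\varepsilon(h\gamma)\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$$
for small enough $\gamma$.

There are polynomially many guesses, and we return the best solution found. Rescaling $\varepsilon$ completes the proof. ∎
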